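# Tight Thresholds for Finite-Time Pushdown Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fridman and Zimmermann proved that a pushdown parity game with $m$ states, $g$ stack symbols and $n$ colors keeps its winner if plays are stopped once a stair-score exceeds $mgn2^{mn}$. Their lower bound is exponential in the cubic root of the size of the game. We close this gap. For every coloring of the states we give an explicit number $\lambda\le m(n+1)^m$ such that all thresholds above $g\lambda+m$ preserve the winner. If all $n\ge2$ colors are used and $g>4mn$, then the threshold $(g-4mn)\lambda$ can fail. For fixed $n\ge 2$ and all $g\ge4$, the worst-case threshold is $\Theta(mg(n+1)^m)$. For systems of size $N$ with any number of colors it is $2^{\Theta(N\log N)}$, even with one stack symbol.

## 1 Introduction

Many problems in verification and synthesis amount to finding the winner of a game of infinite duration. McNaughton [9] asked when a referee may stop such a game without changing its winner. For Muller games on finite graphs, he defined scores that measure each player's progress and proved that a factorial threshold is safe. Fearnley and Zimmermann [4] lowered this threshold to three. For finite parity games, similar counters underlie the reduction to safety games by Bernet, Janin and Walukiewicz [1].

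Fridman and Zimmermann [5] carried the idea over to parity games on pushdown graphs. Their *stair-scores* count a completed excursion of the stack as a single step. For $m$ states, $g$ stack symbols and $n$ colors, they proved that every threshold above $mgn2^{mn}$ is safe. They also constructed games with one stack symbol that need a threshold exponential in the cubic root of their size, and they left the gap open. Hague, Meyer, Muskalla and Zimmermann [6] later used this upper bound as the base case for collapsible pushdown games. We know of no published improvement of either bound.

In this work, we determine how large the threshold has to be. Suppose that the coloring $\mathrm{col}\colon Q\to\{0,\dots,n-1\}$ of the states uses all $n\ge 2$ colors, and let
$$\lambda=\max_{0\le c<n}\ |\{q\in Q\mid \mathrm{col}(q)\ge c\}|\cdot\prod_{q\in Q}\bigl(\min\{c,\mathrm{col}(q)\}+2\bigr).$$
We show that every threshold above $g\lambda+m$ is safe. Conversely, for every such coloring and every $g>4mn$, the threshold $(g-4mn)\lambda$ fails in some game. So $\lambda$ is the exact worst-case cost per stack symbol. Its maximum over all colorings of $m$ states is asymptotic to $\sqrt{m/e}\,(m+1)!$, where the bound of [5] gives $m^22^{m^2}$.

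Two further lower bounds cover small alphabets. The first shows that for fixed $n\ge2$ and all $g\geq 4$ the worst case is $\Theta(mg(n+1)^m)$. The second shows that games of size $N$ with one stack symbol can require a threshold of $2^{\Omega(N\log N)}$, which again matches the upper bound.

Like [5], we obtain the upper bound by transferring a positional strategy from a version of Walukiewicz's finite game [15]. Our version orders the colors by their value to a player and updates predictions by taking residuals. Both devices are known from higher-order model checking: see Salvati and Walukiewicz [12], Tsukada and Ong [13], and especially Parys [11], whose declarations take $n+1$ values per argument. What we add here is a count, color by color, that turns out to be tight. Most of the new work is in the lower bounds. Counters that one player writes on the stack and the other challenges are standard (see, e.g., [2]). We let the parity condition compare their digits, so that a single state handles a digit with up to $n+1$ values.

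Sections 2 and 3 introduce pushdown games and their finite-time variant. Section 4 presents the finite game, and Section 5 derives the upper bound from it. Section 6 contains the lower bounds.

## 2 Preliminaries

We write $[n]=\{0,\dots,n-1\}$. The letters of a word $w$ are $w(0),w(1),\dots$, and $\mathrm{last}(w)$ is the last one if $w$ is finite and nonempty.

### 2.1 Parity Games

A parity game is played on a directed graph without dead ends and with an initial vertex. Each vertex belongs to Player 0 or Player 1 and has a color from a finite subset of $\mathbb N$. The owner of the current vertex chooses a successor. A color is *good* for Player $i$ if it is congruent to $i$ modulo 2, and *bad* for him otherwise. An infinite sequence of colors, or a play producing it, is winning for Player $i$ if the least color occurring infinitely often is good for him. The least color on a nonempty finite path $w$ is denoted by $\mathrm{MinCol}(w)$. A strategy is positional if it depends only on the current vertex.

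**Theorem 1** ([3, 10]). *In every parity game, one of the players has a positional winning strategy.*

For a fixed Player $i$, the *reward order* (cf. [14]) is defined by
$$c\preceq d\iff \frac{(-1)^{c+i}}{c+1}\le\frac{(-1)^{d+i}}{d+1}.$$
For Player 0 it reads $1\prec3\prec\dots\prec2\prec0$.

**Lemma 2.**

1. *If $c\preceq d$, then $\min\{c,e\}\preceq\min\{d,e\}$ for every $e$.*
2. *If $c_0c_1\cdots$ is winning for Player $i$ and $c_j\preceq d_j$ for all $j$, then $d_0d_1\cdots$ is winning for him.*

*Proof.* The colors that are at least $e$ form an interval of $\preceq$. Taking the minimum with $e$ collapses this interval to its element $e$ and fixes all other colors. This proves the first claim.

For the second, let $c$ be the least color occurring infinitely often among the $c_j$. Infinitely many $d_j$ are good and at most $c$. Moreover, for large $j$ we have $c_j\ge c$, and then $d_j$ is not a bad color below $c$. ∎

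### 2.2 Pushdown Game Graphs

A pushdown system has a finite set $Q$ of states, an initial state $q_{\rm in}$, a finite stack alphabet $\Gamma$, a bottom symbol $\bot\notin\Gamma$, and a set $\Delta$ of transitions $(q,A)\to(p,\alpha)$ with $|\alpha|\le2$. Such a transition applies in state $q$ with top symbol $A$. It replaces $A$ by $\alpha$ and enters $p$. It is a *pop*, *skip* or *push* if $|\alpha|$ is 0, 1 or 2, respectively. The symbol $\bot$ always stays at the bottom and occurs nowhere else. Every *head* $(q,A)$ has at least one transition. The *size* of the system is $|Q|+|\Gamma|+|\Delta|$, and throughout we put $m=|Q|$ and $g=|\Gamma|$.

A configuration is a pair $(q,\gamma)\in Q\times\Gamma^*\bot$, with the top of the stack on the left. Its height is $|\gamma|-1$. A partition of $Q$ between the players and a coloring $\mathrm{col}\colon Q\to[n]$ induce a parity game on the configurations, starting at $(q_{\rm in},\bot)$. We call it a *pushdown game*.

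## 3 Finite-Time Pushdown Games

We recall the scores of [5], which build on the stairs of [8], in a nonrecursive form.

**Definition 3.** A position of a play prefix $w$ is a *stair position* if no later position of $w$ has smaller height. Cutting $w$ after each stair position divides it into *bumps*. The *stair word* $\mathrm{sw}(w)$ lists the minimal colors of the bumps. The *stair-score* $\mathrm{StairSc}_c(w)$ is the number of occurrences of $c$ in the longest suffix of $\mathrm{sw}(w)$ that has no letter smaller than $c$.

If $\mathrm{last}(w)$ has positive height, the *call position* of $w$ is the last position whose height is smaller than that of $\mathrm{last}(w)$. The move leaving it is a push. The definition gives the following update rule.

**Remark 4.** *Let $wv$ be a play prefix, where $w=w(0)\cdots w(r)$ and $v$ is a configuration. If $v$ is reached by a skip or a push, then $\mathrm{sw}(wv)=\mathrm{sw}(w)\,\mathrm{col}(v)$. If $v$ is reached by a pop and $s$ is the call position of $w$, then*
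$$\mathrm{sw}(wv)=\mathrm{sw}(w(0)\cdots w(s))\ \mathrm{MinCol}(w(s+1)\cdots w(r)\,v).$$

For a pushdown game $\mathcal G$ and $k\ge1$, the *finite-time game* $\mathcal G_k$ ends when a stair-score first reaches $k$. By Remark 4, only one color can do so at that moment. The player for whom this color is good wins. The next lemma shows that every play of $\mathcal G_k$ ends.

**Lemma 5.** *If $c$ is the least color occurring infinitely often in a play of $\mathcal G$, then $\mathrm{StairSc}_c$ is unbounded on its prefixes.*

*Proof.* Infinitely many positions of the play are followed by no position of smaller height. Cut the play after each of them. For a prefix ending at such a position, the resulting pieces are exactly its bumps. Almost all pieces have minimal color at least $c$, and infinitely many have minimal color $c$. ∎

Let $\kappa(\mathcal G)$ be the largest $k$ for which $\mathcal G$ and $\mathcal G_k$ have different winners, or 0 if there is none. This is the quantity we want to bound.

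## 4 Walukiewicz's Reduction with Ordered Predictions

Fix a pushdown game $\mathcal G$ and a Player $i$, to whom $\preceq$ refers. In the finite game, Player $i$ predicts at each push how the play may return to the current height. His opponent then either checks the prediction or jumps to one of the predicted outcomes.

A *return* is a pair $(p,d)$ with $p\in Q$, $d\in\mathrm{col}(Q)$ and $d\le\mathrm{col}(p)$. It stands for reaching $p$ by a pop, where $d$ is the minimal color on the way, including that of $p$. A *prediction* is a set $P$ of returns that is upward closed: if $(p,d)\in P$ and $(p,d')$ is a return with $d\preceq d'$, then $(p,d')\in P$. For $c\in\mathrm{col}(Q)$, the *residual* of $P$ is
$$P/c=\{(p,d)\text{ a return}\mid (p,\min\{c,d\})\in P\}.$$
By Lemma 2, this is a prediction, and
$$(P/c)/d=P/\min\{c,d\},\qquad c\preceq d\ \Rightarrow\ P/c\subseteq P/d.\tag{1}$$

The game $\mathcal H_i$ has a vertex $\mathsf{Check}[q,A,P,d]$ whenever $(q,A)$ is a head, $(q,d)$ is a return, and $P$ is a prediction with $P=P/d$. For $A=\bot$ we also require $P=\emptyset$. This vertex has color $d$ and belongs to the owner of $q$. Its edges are induced by the transitions as follows.

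- A skip $(q,A)\to(p,B)$ leads to $\mathsf{Check}[p,B,P/\mathrm{col}(p),\mathrm{col}(p)]$.
- A pop $(q,A)\to(p,\varepsilon)$ leads to $\mathsf{Win}_i$ if $(p,\mathrm{col}(p))\in P$, and to $\mathsf{Win}_{1-i}$ otherwise. The vertex $\mathsf{Win}_j$ has color $j$ and only a self-loop.
- A push $(q,A)\to(p,BC)$ leads to $\mathsf{Push}[P,p,BC]$. There Player $i$ chooses a prediction $R$ and moves to $\mathsf{Claim}[P,p,BC,R]$. Then Player $1-i$ either *enters*, moving to $\mathsf{Check}[p,B,R/\mathrm{col}(p),\mathrm{col}(p)]$, or *jumps* to some $(p',e)\in R$, moving to $\mathsf{Check}[p',C,P/e,e]$.

The Push- and Claim-vertices have color $n$, so they do not affect the winner of a play. The initial vertex is $\mathsf{Check}[q_{\rm in},\bot,\emptyset,\mathrm{col}(q_{\rm in})]$.

To count vertices, let $\mathrm{rk}(d)$ be the number of colors in $\mathrm{col}(Q)$ that are at most $d$. For $c\in\mathrm{col}(Q)$, put
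$$Q_{\ge c}=\{q\mid\mathrm{col}(q)\ge c\},\qquad \Pi_c=\prod_{q\in Q}\bigl(1+\mathrm{rk}(\min\{c,\mathrm{col}(q)\})\bigr).$$

**Lemma 6.** *At most $|Q_{\ge c}|\,(g\,\Pi_c+1)$ Check-vertices have color $c$.*

*Proof.* Such a vertex has $q\in Q_{\ge c}$ and $P=P/c$. Hence $P$ is determined by its returns $(p,d)$ with $d\le c$. For each $p$, these form an upward closed subset of a chain with $\mathrm{rk}(\min\{c,\mathrm{col}(p)\})$ elements. This leaves at most $\Pi_c$ choices for $P$, and only one if $A=\bot$. ∎

**Lemma 7.** *If Player $i$ wins $\mathcal G$, then he wins $\mathcal H_i$.*

*Proof.* Let $\sigma$ be a winning strategy in $\mathcal G$. For a play prefix $w$ consistent with $\sigma$, consider the extensions $wu$ consistent with $\sigma$ in which $\mathrm{last}(u)$ is the only configuration of $u$ lower than $\mathrm{last}(w)$. Each gives a return $(p,\mathrm{MinCol}(u))$, where $p$ is the state of $\mathrm{last}(u)$. Let $\mathrm{Ret}(w)$ be the set of these returns.

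Suppose instead that $wu$ is consistent with $\sigma$, and that $u$ is nonempty, never goes below the height of $\mathrm{last}(w)$, and ends at that height. Then concatenation of paths shows
$$\mathrm{Ret}(w)\subseteq P\ \Rightarrow\ \mathrm{Ret}(wu)\subseteq P/\mathrm{MinCol}(u).\tag{2}$$

While playing $\mathcal H_i$, Player $i$ maintains a prefix $w$ consistent with $\sigma$. The invariant at $\mathsf{Check}[q,A,P,d]$ is that $\mathrm{last}(w)$ has head $(q,A)$ and $\mathrm{Ret}(w)\subseteq P$. It holds initially because $\bot$ is never popped. At his own Check-vertices he uses the transition prescribed by $\sigma$. Let $v$ be the successor of $\mathrm{last}(w)$ under the transition chosen by either player, and let $p$ be its state.

For a skip, he replaces $w$ by $wv$, and (2) gives the invariant. For a pop, we have $(p,\mathrm{col}(p))\in\mathrm{Ret}(w)\subseteq P$, so the play reaches $\mathsf{Win}_i$.

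For a push $(q,A)\to(p,BC)$, he chooses the least prediction $R$ that contains $(p',\min\{\mathrm{col}(p),e\})$ for all $(p',e)\in\mathrm{Ret}(wv)$. If the opponent enters, he replaces $w$ by $wv$. The invariant holds since $\mathrm{Ret}(wv)\subseteq R/\mathrm{col}(p)$. If the opponent jumps to $(p',e)$, then by the choice of $R$ there is an extension $wvu$ consistent with $\sigma$ that returns to the height of $\mathrm{last}(w)$ for the first time at its end, does so with head $(p',C)$, and satisfies $e':=\mathrm{MinCol}(vu)\preceq e$. He replaces $w$ by $wvu$. By (2) and (1), $\mathrm{Ret}(wvu)\subseteq P/e'\subseteq P/e$.

If $\mathsf{Win}_i$ is never reached, the prefixes converge to a play consistent with $\sigma$. So the minimal colors of the appended segments form a winning sequence. Each of them is $\preceq$ the color of the corresponding Check-vertex, and Lemma 2 shows that the play of $\mathcal H_i$ is winning. ∎

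## 5 Main Theorem

For a coloring $\mathrm{col}\colon Q\to[n]$, define
$$\lambda=\lambda(\mathrm{col})=\max_{c\in\mathrm{col}(Q)}|Q_{\ge c}|\,\Pi_c .$$
We always have $\lambda\le m(\min\{m,n\}+1)^m$. For surjective colorings, $\mathrm{rk}(d)=d+1$, which gives the formula in the introduction.

**Theorem 8.** *The winner of a pushdown game $\mathcal G$ has a winning strategy such that*
$$\mathrm{StairSc}_c(w)\le|Q_{\ge c}|\,(g\,\Pi_c+1)$$
*for every play prefix $w$ consistent with it and every color $c\in\mathrm{col}(Q)$ that is bad for him. In particular, $\mathcal G$ and $\mathcal G_k$ have the same winner for every $k>g\lambda+m$.*

The proof rests on the following lemma, which adapts the correspondence between scores in [5] to $\mathcal H_i$.

**Lemma 9.** *Let $\sigma'$ be a positional winning strategy for Player $i$ in $\mathcal H_i$. He has a strategy $\sigma$ in $\mathcal G$ such that, for every play prefix $w$ consistent with $\sigma$, there is a play prefix $h(w)$ consistent with $\sigma'$ whose Check-vertices carry the color sequence $\mathrm{sw}(w)$.*

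*Proof.* We define $\sigma$ and $h$ by induction and maintain two more properties for $w=w(0)\cdots w(r)$.

(i) The path $h(w)$ ends in a vertex $\mathsf{Check}[q,A,P,d]$, where $(q,A)$ is the head of $w(r)$.

(ii) If $w$ has a call position $s$, then $P=R/\mathrm{MinCol}(w(s+1)\cdots w(r))$. Here $R$ is the prediction that $\sigma'$ chooses when the push made at position $s$ is taken from the end of $h(w(0)\cdots w(s))$.

The initial configuration is mapped to the initial vertex. If $w(r)$ belongs to Player $i$, then $\sigma$ picks a transition that induces the edge chosen by $\sigma'$ at the end of $h(w)$. Thus, whoever moves, the induced edge is consistent with $\sigma'$. Let $v$ be the next configuration and $p$ its state.

For a skip, append the induced edge to $h(w)$. The call position does not change, so (ii) follows from (1). For a push, append the Push-vertex, the Claim-vertex chosen by $\sigma'$, and the Check-vertex reached by entering. The new call position is $r$, so (ii) holds. In both cases (i) is clear, and the one new Check-vertex has color $\mathrm{col}(v)$, as Remark 4 requires.

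For a pop, the induced edge leads to $\mathsf{Win}_i$, because $\sigma'$ is winning. So $(p,\mathrm{col}(p))\in P$. By (ii), this means that $(p,e)\in R$ for
$$e=\mathrm{MinCol}(w(s+1)\cdots w(r)\,v).$$
Let $w_s=w(0)\cdots w(s)$. We obtain $h(wv)$ by extending $h(w_s)$ with the push made at position $s$, the choice of $R$, and the jump to $(p,e)$. This path is consistent with $\sigma'$. It ends in $\mathsf{Check}[p,C,P_s/e,e]$, where $P_s$ is the prediction at the end of $h(w_s)$ and $C$ is the lower symbol written by that push. Since $C$ is the top symbol of $v$, property (i) holds. The color sequence is $\mathrm{sw}(w_s)\,e=\mathrm{sw}(wv)$. Finally, $wv$ and $w_s$ have the same call position, if any. So (ii) for $wv$ follows from (ii) for $w_s$ and (1). ∎

*Proof of Theorem 8.* Let Player $i$ win $\mathcal G$. By Lemma 7 and Theorem 1, he has a positional winning strategy $\sigma'$ in $\mathcal H_i$. Take $\sigma$ from Lemma 9.

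Suppose that a prefix $w$ consistent with $\sigma$ violates the bound for a bad color $c$. By Lemma 6, the path $h(w)$ visits some Check-vertex of color $c$ twice with no smaller color in between. Repeating this cycle forever yields a losing play consistent with $\sigma'$, a contradiction.

Hence $\sigma$ keeps all bad stair-scores within the stated bounds, each of which is at most $g\lambda+m$. By Lemma 5, it is winning in $\mathcal G$ and in $\mathcal G_k$ for every $k>g\lambda+m$. ∎

## 6 Lower Bounds

In each construction, Player $i$ wins the infinite game, and "good" and "bad" refer to him. A head for which we list no transition has a skip that changes nothing.

Plays are divided into consecutive segments called *rounds*. Player $i$ wins any play that consists of infinitely many finite rounds with good minimal colors. The first lemma lets the minimal color of a round compare two numbers $u$ and $v$, although no state knows both.

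**Lemma 10.** *For every $e\ge0$ there are colors $\tau^e_1,\dots,\tau^e_{e+1}$ and $o^e_1,\dots,o^e_e$ in $[e+1]$ such that $\min\{\tau^e_u,o^e_v\}$ is good if and only if $u\le v$.*

*Proof.* We omit the superscript. List $[e+1]$ as $\tau_1\succ\dots\succ\tau_{e+1}$, and put $o_v=\min\{\tau_v,\tau_{v+1}\}+1\le e$. Then $\min\{\tau_v,o_v\}$ and $\min\{\tau_{v+1},o_v\}$ are $o_v-1$ and $o_v$ in some order, so exactly one of them is good. By Lemma 2, $\min\{\tau_u,o_v\}$ is $\preceq$-nonincreasing in $u$. As all good colors lie above all bad ones, it is good exactly for $u\le v$. ∎

The second lemma keeps Player $i$ from collecting a high score in rounds that he loses.

**Lemma 11.** *Let a play prefix $w$ be divided into rounds, all of which, except possibly the last, have a bad minimal color. Let $d$ be a good color whose occurrences in any one round lie in at most $b$ bumps of $w$. Then $\mathrm{StairSc}_d(w)\le2b$.*

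*Proof.* Each bump counted by the score contains $d$ and lies in the longest suffix $u$ of $w$ without a color below $d$. If a round other than the last contains $d$, then it also contains a smaller color, so it is not contained in $u$. Hence the occurrences of $d$ in $u$ belong to the round in which $u$ begins or to the last round. ∎

### 6.1 A Matching Bound for Every Surjective Coloring

**Theorem 12.** *Let $\mathrm{col}\colon Q\to[n]$ be surjective, $n\ge2$ and $g>4mn$. There is a pushdown game $\mathcal G$ with state set $Q$, coloring $\mathrm{col}$ and $g$ stack symbols whose winner loses $\mathcal G_k$ for $k=(g-4mn)\lambda$.*

*Proof.* Choose $c$ with $\lambda=|Q_{\ge c}|\Pi_c$. Then $|Q_{\ge c}|\ge2$, since otherwise $c=n-1$ and
$$\lambda=\Pi_{n-1}=\tfrac{n+1}{n}\,\Pi_{n-2}<|Q_{\ge n-2}|\,\Pi_{n-2}.$$
Let Player $i$ be the player for whom $c$ is bad. Fix distinct states $q_+,q_-\in Q_{\ge c}$. The state $q_-$ belongs to Player $1-i$, and all others belong to Player $i$. For each color $d$, fix a state $s_d$ of that color. A state may play several of these roles, because the top symbol tells them apart.

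*The counter.* Write $Q=\{q_1,\dots,q_m\}$ and $e_j=\min\{c,\mathrm{col}(q_j)\}$. A counter is a vector $x$ with digits $0\le x_j\le e_j+1$. Its value $\sum_j x_j\prod_{l<j}(e_l+2)$ ranges from $0$ to $\Pi_c-1$.

An *update* is a pair $(j,v)$ with $1\le j\le m$ and $1\le v\le e_j+1$. It sets $x_j$ to $v$ and all $x_l$ with $l<j$ to 0. A *proposal* is an update or the *final* proposal $(m+1,1)$. The *claims* of a proposal $(j,v)$ are
$$x_l\ge e_l+1\quad(l<j),\qquad\qquad x_j\ge v-1\quad(\text{if }v\ge2).$$
An update with true claims increases the value by at most one. If the value is not maximal, some such update increases it by exactly one. The claims of the final proposal are true exactly when the value is maximal.

*The alphabet.* We use a *record* $L_{j,v}$ for each update, a symbol $N_{j,v}$ for each proposal, a symbol $T_p$ for each state $p$, and four symbols $\#,N,S,Z$. These are at most $2mn+m+5\le4mn$ symbols. Let $D$ be a set of $g-4mn$ further symbols, and leave any remaining ones unused.

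Enumerate $Q_{\ge c}\times D$ as $(p_1,E_1),\dots,(p_M,E_M)$ with $p_1=s_c$, and put $(p_{M+1},E_{M+1})=(q_+,N)$. Then $k=M\Pi_c\ge8$. Let $\mathsf{lose}$ be the head $(s_c,S)$, and let $\mathsf{win}$ be the head $(s_d,S)$ for some good color $d$. Both are sinks.

*The transitions.* The initial state is $s_c$. Below, $p$ and $q$ range over $Q$.

1. Start: $(s_c,\bot)\to(s_c,Z\bot)$ and $(q,Z)\to(p_1,E_1\#)$.
2. Return: $(q,T_p)\to(p,\varepsilon)$.
3. Delay: $(p_t,E_t)\to(s_c,T_{p_{t+1}}E_{t+1})$ for $1\le t\le M$.
4. Propose: $(q_+,N)\to(q_-,N_{j,v})$ for every proposal $(j,v)$.
5. Accept: $(q_-,N_{j,v})\to(p_1,E_1L_{j,v})$ for every update $(j,v)$, and $(q_-,N_{m+1,1})\to\mathsf{win}$.
6. Challenge: $(q_-,N_{j,v})\to(s_\tau,T_{q_l})$ with $\tau=\tau^{e_l}_u$, for every claim $x_l\ge u$ of $(j,v)$.
7. Read: $(q_l,L_{j,v})\to(q_l,\varepsilon)$ if $j<l$. On $L_{l,v}$, the state $q_l$ *finds* $y=v$. On $\#$ and on $L_{j,v}$ with $j>l$, it finds $y=0$. It then skips to $\mathsf{lose}$ if $y=0$, to $\mathsf{win}$ if $y=e_l+1$, and to $(s_o,Z)$ with $o=o^{e_l}_y$ otherwise.

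A round ends whenever $Z$ is on top. The first round consists of two configurations of color $c$. In each later round, the records above the topmost $\#$ describe a counter $x$, obtained from zero by the accepted updates. Reading in state $q_l$ finds $x_l$.

Consider a challenge of $x_l\ge u$. If $0<x_l\le e_l$, the round is completed. Its minimal color is $\min\{\tau^{e_l}_u,o^{e_l}_{x_l}\}$, since all its other colors are at least $e_l$. By Lemma 10, challenging a true claim therefore leads to $\mathsf{win}$ or completes a round with a good minimal color. Challenging a false claim leads to $\mathsf{lose}$ or completes a round with a bad minimal color.

*Player $i$ wins $\mathcal G$.* He increments the counter by updates with true claims and makes the final proposal at the maximal value. Every round after the first then reaches $\mathsf{win}$ or is completed with a good minimal color.

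*Player $1-i$ wins $\mathcal G_k$.* He challenges a false claim if there is one, and accepts otherwise. To reach $\mathsf{win}$, the play would need at least $\Pi_c$ proposals in one round, each preceded by $M$ delay steps. By Remark 4, a delay step together with the following pop appends $c$ to the stair word. All other moves of the round before a challenge or $\mathsf{win}$ append letters that are at least $c$. So $\mathrm{StairSc}_c$ would reach $M\Pi_c=k$ first, and the play of $\mathcal G_k$ does not reach $\mathsf{win}$.

It remains to bound the score of a good color $d$. The reading configurations of a round lie in a single bump, as each but the last is followed by a pop. If $d<c$, then $d$ occurs in a round only directly after the challenge, during reading, or at the last position. Lemma 11 bounds its score by 6. If $d>c$, note that a segment with only colors above $c$ has length at most two or consists of reading configurations. So the score is at most 2. As $k\ge8$, the play is stopped by a bad color. ∎

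### 6.2 Four Stack Symbols

Theorem 12 needs a large alphabet. At the price of $O(n)$ additional states, four symbols suffice.

**Theorem 13.** *For all $n\ge2$, $\ell\ge2$ and $g\ge4$, there is a pushdown game $\mathcal G$ with $\ell+5n+6$ states, $g$ stack symbols and colors in $[n]$ whose winner loses $\mathcal G_k$ for $k=(g-3)\,\ell\,n\,(n+1)^{\ell-1}$.*

*Proof.* Let Player $i$ be the player for whom $n-1$ is bad. The stack symbols are $a,b,\#$ and $W_1,\dots,W_{g-3}$, and we write $W=W_{g-3}$. A *block* is a word
$$a^{y_1}b\;a^{y_2}b\cdots a^{y_{\ell-1}}b\;a^{y_\ell}\#$$
of $\ell$ *cells*. It represents the number with digits $\min\{y_j,n\}$ in base $n+1$, least significant first.

Let a block of value $y$ lie on a block with digits $x_1,\dots,x_\ell$. If it lies on $\bot$, put $x_j=0$ for all $j$. Its *claims* are $x_j\ge u_j$, where the $u_j$ are the digits of $(y-1)\bmod(n+1)^\ell$. If all claims are true, then $y$ exceeds the value of $x$ by at most one.

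The states are:

- $q_+$, $q_-$ and $p_1,\dots,p_\ell$;
- $\mathsf{new}_{\beta,v}$, $\mathsf{old}_v$ and $\mathsf{out}_v$, for $\beta\in\{0,1\}$ and $0\le v\le n$;
- $\mathsf{test}_u$, for $1\le u\le n$.

We also write $p_0=\mathsf{old}_0$ and $\mathsf{test}_0=\mathsf{out}_n$. The initial state is $q_+$. Player $1-i$ owns $q_-$ and the states $\mathsf{new}_{\beta,v}$, and Player $i$ owns the rest. For $u\ge1$ and $0<v<n$, the state $\mathsf{test}_u$ has color $\tau^{n-1}_u$ and $\mathsf{out}_v$ has color $o^{n-1}_v$. The state $\mathsf{out}_n$ has the good color $n-2$. All other states have color $n-1$.

In the transitions, $X\in\{a,b,\#\}$, $Y\in\{b,\#\}$, $j,u\ge1$ and $v^+=\min\{v+1,n\}$.

1. Restart: $(q_+,X)\to(q_+,\varepsilon)$ and $(q_+,\bot)\to(q_+,W\bot)$.
2. Begin a block or finish: $(q_+,W)\to(p_\ell,W_1\#)$ and $(q_+,W)\to(\mathsf{test}_n,\varepsilon)$.
3. Write a cell: $(p_j,W_t)\to(p_j,W_{t+1})$ for $t<g-3$, and $(p_j,W)\to(p_j,Wa)$.
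4. End a cell: $(p_j,W)\to(p_{j-1},W_1b)$ for $j>1$, and $(p_1,W)\to(q_-,W)$.
5. Accept or challenge: $(q_-,W)\to(q_+,W)$ and $(q_-,W)\to(\mathsf{new}_{1,0},\varepsilon)$.
6. Scan: $(\mathsf{new}_{\beta,v},a)\to(\mathsf{new}_{\beta,v^+},\varepsilon)$ and $(\mathsf{new}_{\beta,v},b)\to(\mathsf{new}_{\beta',0},\varepsilon)$, where $\beta'=1$ exactly if $\beta=1$ and $v=0$.
7. Select a claim: $(\mathsf{new}_{\beta,v},Y)\to(\mathsf{test}_{(v-\beta)\bmod(n+1)},\varepsilon)$.
8. Descend: $(\mathsf{test}_u,X)\to(p_{\ell-1},X)$, $(p_j,a)\to(p_j,\varepsilon)$ and $(p_j,Y)\to(p_{j-1},\varepsilon)$.
9. Read: $(\mathsf{old}_v,a)\to(\mathsf{old}_{v^+},\varepsilon)$ and $(\mathsf{old}_v,Y)\to(\mathsf{out}_v,Y)$. For $0<v<n$, also $(\mathsf{out}_v,Y)\to(q_+,Y)$.
10. On $\bot$, the states $\mathsf{test}_u$, $p_j$ and $\mathsf{old}_0$ skip to $\mathsf{out}_0$.

Thus $\mathsf{out}_n$ is a winning sink for Player $i$, and $\mathsf{out}_0$ is a losing one. A round begins at each visit to $(q_+,\bot)$.

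During a challenge, $\beta$ is the borrow in the subtraction of 1. Player $1-i$ cannot scan past $\#$, so he selects a cell $j$ of the top block, pops it and enters $\mathsf{test}_{u_j}$. If $u_j=0$, the claim is true and this is the winning sink. Otherwise, $\ell-1$ further cells are removed, which exposes cell $j$ of the block below, unless $\bot$ is met. In either case the play reaches $\mathsf{out}_{x_j}$.

By Lemma 10, a true claim thus leads to $\mathsf{out}_n$ or to a completed round with a good minimal color. A false claim leads to $\mathsf{out}_0$ or to a completed round with a bad minimal color. In the same way, finishing tests the claim that there is a top block and that its most significant digit is $n$.

Player $i$ wins $\mathcal G$ by writing the blocks $1,2,\dots,n(n+1)^{\ell-1}$ in each round and then finishing, since all his claims are true.

In $\mathcal G_k$, Player $1-i$ challenges a false claim if there is one, and accepts otherwise. To reach $\mathsf{out}_n$, Player $i$ would have to write at least $n(n+1)^{\ell-1}$ blocks in one round. Each block takes at least $(g-3)\ell$ moves, all to states of color $n-1$ and without pops. So the play is stopped before $\mathsf{out}_n$ is reached. Every completed round has a bad minimal color, and each round has at most two positions with a good color. By Lemma 11, the good scores are at most $4<k$, so Player $1-i$ wins. ∎

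### 6.3 One Stack Symbol

With one stack symbol, as in the lower bound of [5], digits cannot be written down. Instead, we let the height of the stack determine how often a circuit is iterated. The circuit enumerates permutations by Langdon's rotation method [7].

**Theorem 14.** *For every $\ell\ge2$, there is a pushdown game $\mathcal G$ of size $O(\ell)$ with one stack symbol and colors in $[2\ell]$ such that Player 0 wins $\mathcal G$ and loses $\mathcal G_k$ for $k=\ell\cdot\ell!$.*

*Proof.* We use circuits over $\{0,\dots,\ell\}$ with binary gates $\wedge$ (minimum) and $\vee$ (maximum), and unary gates $\mathrm{cut}_j$. Here $\mathrm{cut}_j(x)=x$ if $x\ge j$, and $\mathrm{cut}_j(x)=0$ otherwise.

*The circuit.* The registers are $y_1,\dots,y_\ell$, $t_1,\dots,t_\ell$, $\mathit{go}$ and $\mathit{stop}$. Initially $y_j=j$ and $t_\ell=\mathit{go}=\ell$, and all other registers are 0. Write $t_{<j}$ and $t_{>j}$ for the maxima of the $t_l$ with $l<j$ and with $l>j$, respectively. Conjunctions containing an empty maximum are omitted. One update computes $t'_j=t_{j+1}$ for $j<\ell$, $t'_\ell=t_1$, and
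$$\begin{aligned}
y_j'&=(t_{<j}\wedge y_j)\vee(\mathit{stop}\wedge y_j)\vee(\mathit{go}\wedge t_j\wedge y_1)\vee(\mathit{go}\wedge t_{>j}\wedge y_{j+1}),\\
\mathit{go}'&=t_1\vee\bigvee_{j\ge2}\bigl(t_j\wedge\mathit{go}\wedge\mathrm{cut}_j(y_1)\bigr),\\
\mathit{stop}'&=(t_{>1}\wedge\mathit{stop})\vee\bigvee_{j\ge2}\bigl(t_j\wedge\mathit{go}\wedge\mathrm{cut}_j(y_2\vee\dots\vee y_j)\bigr).
\end{aligned}$$
The *output* is $t_1\wedge\mathit{go}$. Sharing prefix and suffix maxima, $O(\ell)$ gates suffice.

At any time, one register $t_p$ equals $\ell$ and the other $t_j$ are 0. The *clock* $p$ runs cyclically through $\ell,\ell-1,\dots,1$. We claim that $y$ is always a permutation of $1,\dots,\ell$ and that one of the following holds.

- The registers are *active*: $\mathit{go}\ge p$, $\mathit{stop}=0$, and $y_j=j$ for all $j>p$.
- The registers are *passive*: $\mathit{go}=0$ and $\mathit{stop}\ge\max\{y_1,\dots,y_p\}$.

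Initially they are active. Let $p\ge2$. In the passive case, the update changes only the clock. In the active case, $y_1\cdots y_p$ is a permutation of $1,\dots,p$, and the update rotates it one step to the left and keeps the other $y_j$. The pair $(\mathit{go}',\mathit{stop}')$ is $(p,0)$ if $y_1=p$, and $(0,p)$ otherwise. For $p=1$, the update keeps $y$ and produces the pair $(\ell,0)$. This proves the claim.

So each cycle of the clock executes the following procedure $\mathrm{sweep}_\ell$. For $p\ge2$, $\mathrm{sweep}_p$ rotates $y_1\cdots y_p$ and calls $\mathrm{sweep}_{p-1}$ if now $y_p=p$. The procedure $\mathrm{sweep}_1$ corresponds to a nonzero output. Starting from $y_1\cdots y_p=u\,p$, a sequence of $p$ calls of $\mathrm{sweep}_p$ calls $\mathrm{sweep}_{p-1}$ exactly once, in the last call and on $u$, and ends with $y_p=p$. By induction, $\mathrm{sweep}_1$ is first reached in cycle number $\ell!$. Hence the output is first nonzero after exactly $k-1$ updates.

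*The game.* Put $\nu(d)=\ell-d/2$ for even $d\in[2\ell]$ and $\nu(d)=0$ for odd $d$. Then
$$\nu\bigl(\min\{2(\ell-j)+1,\,d\}\bigr)=\mathrm{cut}_j(\nu(d)).\tag{3}$$
The states are the gates, the registers, $z_0,\dots,z_\ell$ and $q_{\rm in}$. Player 1 owns the $\wedge$-gates, and Player 0 owns the rest. A $\mathrm{cut}_j$-gate has color $2(\ell-j)+1$, and $z_v$ has color $2(\ell-v)$ for $v\ge1$. All other states have color $2\ell-1$.

In $q_{\rm in}$, Player 0 either pushes the stack symbol $A$ and stays, or skips to the output gate. A gate skips to one of its arguments. A register pops $A$ and moves to the node computing its new content. On $\bot$, it skips to $z_v$, where $v$ is its initial content. Each $z_v$ skips to $q_{\rm in}$, which begins a new round.

Consider the finite game from a node at height $h$ until some $z_v$ is reached. Let its payoff be $\nu$ of the minimal color seen, which Player 0 maximizes and Player 1 minimizes. Its value equals the value of that node after $h$ updates. This follows by induction on $h$ and, for fixed $h$, along the circuit, using (3) and the monotonicity of $\mathrm{cut}_j$.

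Player 0 therefore wins $\mathcal G$ by pushing $k-1$ symbols in each round and enforcing an even minimal color. In $\mathcal G_k$, the play is stopped at $(q_{\rm in},A^{k-1}\bot)$ at the latest, since the score of $2\ell-1$ is at least $k$ there. From every smaller height, Player 1 enforces an odd minimal color. Each round has at most one position with an even color, so Lemma 11 bounds the even scores by $2<k$. Hence Player 1 wins $\mathcal G_k$. ∎

### 6.4 The Worst Case

Let $\kappa(m,g,n)$ be the maximum of $\kappa(\mathcal G)$ over all games with $m$ states, $g$ stack symbols and colors in $[n]$. Define
$$F(m,t)=(m-t+1)\;t!\;(t+1)^{m-t+1},\qquad F^*(m,n)=\max_{1\le t\le\min\{m,n\}}F(m,t).$$

**Corollary 15.**

1. *For $m,n\ge2$ and $g>4mn$,*
$$(g-4mn)\,F^*(m,n)\le\kappa(m,g,n)\le g\,F^*(m,n)+m.$$
*Moreover, $F^*(m,m)\sim\sqrt{m/e}\,(m+1)!$.*
2. *For fixed $n\ge2$, we have $\kappa(m,g,n)=\Theta(mg(n+1)^m)$, uniformly for $g\ge4$ and $m\ge5n+8$.*
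3. *$\kappa(m,4,m)=2^{(1+o(1))\,m\log_2m}$.*
4. *The maximum of $\kappa(\mathcal G)$ over games of size at most $N$ is $2^{\Theta(N\log N)}$. The same holds for games with one stack symbol.*

*Proof.* For the first item, let $c\in\mathrm{col}(Q)$ and $t=\mathrm{rk}(c)$. Pick one state for each of the $t-1$ smaller colors in use. These states contribute $2\cdot3\cdots t$ to $\Pi_c$ and lie outside $Q_{\ge c}$. Every other state contributes at most $t+1$. So $|Q_{\ge c}|\Pi_c\le F(m,t)$, and Theorem 8 gives the upper bound.

For $t\ge2$, equality holds for $c=t-1$ if each color below $c$ has one state and all other states have color $c$. For $t=1$, it holds for $c=0$ and any coloring onto $[2]$. Theorem 12 now gives the lower bound.

For the asymptotics, put $u=m-t$. Then
$$\frac{F(m,t)}{(m+1)!}=(u+1)\prod_{j=1}^u\frac{t+1}{t+1+j}.$$
The product lies between $\exp\bigl(-\frac{u(u+1)}{2(t+1)}\bigr)$ and $\exp\bigl(-\frac{u^2}{2(m+1)}\bigr)$. So the ratio is at most $\sqrt{(m+1)/e}+1$, and for $u=\lfloor\sqrt m\rfloor$ it is asymptotic to $\sqrt{m/e}$.

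The remaining upper bounds follow from Theorem 8 and $\lambda\le m(\min\{m,n\}+1)^m$. For the lower bounds in the second and third items, apply Theorem 13 with $\ell=m-5n-6$, taking $n=\lfloor m/\log_2m\rfloor$ in the third. For the fourth, apply Theorem 14. ∎

## 7 Conclusion

We have closed the gap between the upper and lower bounds of Fridman and Zimmermann. For every surjective coloring with at least two colors, the worst-case threshold is asymptotic to $g\lambda$ as the stack alphabet grows. In terms of the size $N$ of the system it is $2^{\Theta(N\log N)}$, and one stack symbol is enough to attain this.

Some finer questions remain. With one stack symbol we have not determined the constant in the exponent, nor the exact base for a fixed number of colors. It would also be interesting to find equally precise thresholds for the collapsible pushdown games of [6].
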